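# Sharp Galerkin Error Bounds With Application to Multicomponent Transport in Hard-Potential Gases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The transport linear systems of kinetic theory are Galerkin truncations of the linearized Boltzmann equations. We determine the largest relative error that this truncation can produce in mass and heat transport. For monatomic hard-potential mixtures, with any number of species, any masses, and any composition, we prove that the Lorentz gas is the worst case at every order, both for the diffusion matrix and for the full Onsager matrix. The same holds for the thermal conductivity when all collision kernels have the same velocity exponent. In particular, the exact diffusion matrix lies between its Stefan–Maxwell approximation and $32/(9\pi)$ times that approximation, and its worst relative error with $N$ Sonine polynomials is asymptotic to $9/(32N^2)$. We also obtain a sharp bound on thermal diffusion for these mixtures, uniform bounds for the shear and volume viscosities, and a first-order enclosure of the diffusion matrix for general elastic cross sections. The main tool is an optimal diagonal multiplier for Stieltjes matrices.

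## 1. INTRODUCTION

### 1.1. Truncation Error of the Transport Linear Systems

The transport coefficients of a dilute gas mixture are computed from constrained systems

$$Gy=b,\qquad y\in\mathscr C, \tag{1.1}$$

where $G$ is symmetric positive semidefinite, $b$ is in its range, and $\mathscr C$ is complementary to $\ker G$. Ern and Giovangigli [6, 7] expanded the solutions in convergent series whose partial sums preserve symmetry, positivity, and conservation of mass. The sum of such a series is still an approximation, because (1.1) is obtained by restricting an integral equation to $N$ Sonine polynomials per species. Flow models typically use $N=1$ or $N=2$, for mixtures whose composition varies from cell to cell and whose masses may be very different. One therefore needs a bound on the truncation error which is independent of the mixture.

The Sonine expansion goes back to Burnett [4], and its approximations increase with $N$ by the variational principle. Their accuracy is usually judged from high-order computations [14] and from limiting cases [5, 11]. The chief such case is the *Lorentz gas*, in which light particles collide only with immobile scatterers and the exact solution is known. For rigid spheres, its diffusion coefficient is $32/(9\pi)\approx1.132$ times the first approximation [5, Chapter 10]. We know of no earlier proof that other mixtures cannot do worse.

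Jensen, Smith, and Wilkins [9] gave a general construction of upper and lower bounds, to be evaluated for a given collision operator. Constructive spectral gaps for mixtures are available [3], with constants depending on the masses and on the number of species. For a recent comparison of finite Sonine sections with the full operator of a simple gas, we refer to [10].

In this paper, we show that the Lorentz test is conclusive for hard potentials. Let $D$ be the exact diffusion matrix and $D_{[N]}$ its approximation with $N$ polynomials. For every monatomic hard-potential mixture, with or without angular cutoff, we prove

$$D_{[N]}\le D\le \frac{32}{9\pi}\left(\sum_{m=0}^{N-1}\frac{(1/2)_m^2}{m!\,(3)_m}\right)^{-1}D_{[N]},\qquad N\ge1, \tag{1.2}$$

in the sense of quadratic forms. For no $N$ can the constant be lowered. Theorem 4.1 gives the corresponding sharp results for the Onsager matrix, for thermal diffusion, and, when the kernels have a common exponent, for the thermal conductivity. Our bounds for the viscosities are also uniform, but we do not claim that they are optimal.

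The proof requires neither a spectral gap nor regularity of the exact solution. The Lorentz gas has a Stieltjes matrix, and Perron's theorem yields a diagonal multiplier whose squared norm is exactly its Galerkin error factor. In center-of-mass variables, the collision bracket of any mixture splits into radial forms. We show that the same multiplier obeys the same bound on each of them. Working with functions of both colliding velocities is classical, and is also the starting point of the lifting method of Guillen and Silvestre [8].

The multiplier is constructed in Section 2. In Section 3 we apply it to collision brackets and combine it with a projected iteration. Section 4 treats the transport coefficients and the optimality of the constants.

### 1.2. Notation and Preliminaries

We set $\mathbb N_p=\{p,p+1,\dots\}$, $\mathbb N=\mathbb N_0$, $J_N=\{0,\dots,N-1\}$, and $J_N'=J_N\setminus\{0\}$. We write $(a)_j=a(a+1)\cdots(a+j-1)$. Inequalities between symmetric matrices refer to quadratic forms, and inequalities between vectors are componentwise. The principal submatrix of $A$ indexed by $K$ is $A_K$, and $\rho(A)$ is the spectral radius. Throughout the paper we fix

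$$0<s\le\tfrac12,\qquad a_j=(s)_j/j!,\qquad a_{-1}=0.$$

A Stieltjes matrix is a symmetric positive definite matrix with nonpositive off-diagonal entries. The next three propositions can be found in [1], [13], and [12], respectively.

**PROPOSITION 1.1.** *The inverse of a Stieltjes matrix has nonnegative entries. The spectral radius of a matrix with positive entries is an eigenvalue with a positive eigenvector.*

For $\alpha>-1$, let $H^\alpha$ be the Hilbert space with scalar product $(f,u)_\alpha=\int_0^\infty fu\,x^\alpha e^{-x}dx$ and norm $\|\cdot\|_\alpha$.

**PROPOSITION 1.2.** *The Laguerre (Sonine) polynomials $L_j^\alpha$ form an orthogonal basis of $H^\alpha$, with $\|L_j^\alpha\|_\alpha^2=h_j^\alpha=\Gamma(j+\alpha+1)/j!$. For $\alpha+t>-1$,*

$$L_j^\alpha=\sum_{m=0}^j\frac{(-t)_{j-m}}{(j-m)!}\,L_m^{\alpha+t}. \tag{1.3}$$

**PROPOSITION 1.3 (Stein and Weiss).** *An operator with norm at most $M_0$ on $H^\alpha$ and at most $M_1$ on $H^{\alpha+s}$ has norm at most $M_0^{1-t/s}M_1^{t/s}$ on $H^{\alpha+t}$, for $0\le t\le s$.*

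Finally, $\gamma$ denotes the standard Gaussian measure on any Euclidean space. We have $L^2(\gamma)=\bigoplus_j\mathscr W_j$, where $\mathscr W_j$ is spanned by the Hermite polynomials of total degree $j$. These spaces are invariant under orthogonal changes of variables, and degrees add for products in separate variables. If $\Theta(g)$ is a homogeneous harmonic polynomial of degree $\ell$, then

$$\Theta(g)L_j^\alpha(|g|^2/2)\in\mathscr W_{\ell+2j},\qquad \alpha=\ell-1+\tfrac12\dim g. \tag{1.4}$$

## 2. OPTIMAL MULTIPLIERS

### 2.1. Stieltjes Matrices

We first show that, for a matrix with negative off-diagonal entries, the loss caused by discarding unknowns is matched by a diagonal multiplier.

**PROPOSITION 2.1.** *Let $A$ be a symmetric positive definite matrix, indexed by a finite set $K$, with negative off-diagonal entries. Let $\emptyset\ne I\subset J\subsetneq K$, and set*

$$\Lambda=\max_{0\ne b\in\mathbb R^I}\frac{\langle A^{-1}b,b\rangle}{\langle A_J^{-1}b,b\rangle},$$

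*where $b$ is extended by zero. Then there exists a diagonal matrix $\chi$, with entries in $[0,1]$, equal to $1$ on $I$ and to $0$ outside $J$, such that $\chi A\chi\le\Lambda A$.*

*Proof.* For $L=J$ or $K$ and $u\in\mathbb R^I$, let $E_Lu$ be the vector which equals $u$ on $I$, vanishes outside $L$, and satisfies $AE_Lu=0$ on $L\setminus I$. The relation $S_Lu=(AE_Lu)|_I$ defines a Schur complement, and $S_L^{-1}$ is the $I\times I$ block of $A_L^{-1}$. Thus $S_L^{-1}$ has nonnegative entries, and $1/\Lambda$ is the smallest eigenvalue of $S_J^{-1}S_K$.

Let $u\ge0$ and $u\ne0$. Proposition 1.1, applied to principal submatrices, gives $E_Ju\ge0$ and $E_Ku>0$. The vector $y=E_Ku-E_Ju$ vanishes on $I$. Moreover, $Ay=0$ on $J\setminus I$, and $Ay=-AE_Ju>0$ on $K\setminus J$. Inverting $A_{K\setminus I}$, we obtain $y\ge0$ and $y\neq0$. Consequently

$$(S_J-S_K)u=-(Ay)|_I>0.$$

The matrix $S_J^{-1}(S_J-S_K)$ therefore has positive entries. Its eigenvalues are real, and the largest is $1-1/\Lambda$. By Perron's theorem, $\Lambda>1$ and there exists $u>0$ with $S_Ju=\Lambda S_Ku$.

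For this $u$, set $c=E_Ku$ and $\chi_j=(E_Ju)_j/c_j$. These numbers have the required values, since $0\le E_Ju\le c$. The matrix $B=\Lambda A-\chi A\chi$ has off-diagonal entries $(\Lambda-\chi_i\chi_j)A_{ij}\le0$. In addition,

$$Bc=\Lambda AE_Ku-\chi AE_Ju=0.$$

Indeed, the two terms cancel on $I$, and both vanish outside $I$. The classical ground-state identity now gives

$$\langle Bx,x\rangle=-\sum_{i<j}B_{ij}c_ic_j\left(\frac{x_i}{c_i}-\frac{x_j}{c_j}\right)^2\ge0. \qquad\blacksquare$$

### 2.2. The Lorentz Matrix

For $\alpha\ge3/2$, define the Gram matrix

$$A^\alpha_{ij}=(L_i^\alpha,L_j^\alpha)_{\alpha+s},\qquad i,j\in\mathbb N.$$

We call $A=A^{3/2}$ the *Lorentz matrix*. It is the Galerkin matrix of a Lorentz gas whose collision frequency is the $s$th power of the energy.

The pairing $(\cdot,\cdot)_\alpha$ identifies $H^{\alpha-s}$ isometrically with the dual of $H^{\alpha+s}$. In particular, the coefficients $f_j=(f,L_j^\alpha)_\alpha/h_j^\alpha$ are continuous on $H^{\alpha+s}$. We set

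$$\mathscr V_p^\alpha=\{f\in H^{\alpha+s}: f_j=0\text{ for }j<p\}.$$

The polynomials $L_j^\alpha$, $j\ge p$, span a dense subspace of $\mathscr V_p^\alpha$.

**LEMMA 2.2.** *The off-diagonal entries of $A^\alpha$ are negative. Furthermore, for a polynomial $u=\sum u_jL_j^\alpha$, the squared norm of the functional $(u,\cdot)_\alpha$ on $\mathscr V_p^\alpha$ is*

$$\sum_{m\ge p}h_m^{\alpha-s}\Big(\sum_{j\ge m}a_{j-m}u_j\Big)^2. \tag{2.1}$$

*Proof.* Write $(1-z)^s=1-\sum_{r\ge1}c_rz^r$. The $c_r$ are positive and decreasing, with sum $1$, while $h_m=h_m^{\alpha+s}$ is increasing. For $i<j$, (1.3) yields

$$A^\alpha_{ij}=-c_{j-i}h_i+\sum_{r=1}^ic_rc_{j-i+r}h_{i-r}\le-c_{j-i}h_i\Big(1-\sum_{r=1}^ic_r\Big)<0.$$

The annihilator of $\mathscr V_p^\alpha$ consists of the polynomials of degree less than $p$. The norm of the functional is the distance in $H^{\alpha-s}$ from $u$ to this space. We obtain (2.1) from (1.3) with $t=-s$. ∎

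For a polynomial $u$ and a set $K\subset\mathbb N$, we define the Lorentz transport coefficient

$$\mu_K^L(u)=\sup\left\{2(u,f)_{3/2}-\|f\|_{3/2+s}^2:\ f\in\operatorname{span}(L_j^{3/2},\,j\in K)\right\}. \tag{2.2}$$

For finite $K$ it equals $\langle A_K^{-1}b,b\rangle$, where $b_j=h_j^{3/2}u_j$. For $K=\mathbb N_p$ it is given by (2.1) with $\alpha=3/2$. For finite sets $\emptyset\ne I\subset J\subset\mathbb N_p$, we set

$$\Lambda_p(I,J)=\max\left\{\frac{\mu^L_{\mathbb N_p}(u)}{\mu^L_J(u)}:\ 0\ne u\in\operatorname{span}(L_i^{3/2},\,i\in I)\right\}. \tag{2.3}$$

This constant tends to $1$ as $J$ increases to $\mathbb N_p$, since quadratic forms on a finite-dimensional space converge uniformly on its unit sphere when they converge pointwise. The cases needed for diffusion, for the Onsager matrix, and for the thermal conductivity are

$$\Lambda_N^D=\Lambda_0(\{0\},J_N),\qquad \Lambda_N^O=\Lambda_0(\{0,1\},J_N),\qquad \Lambda_N^\lambda=\Lambda_1(\{1\},J_N'),$$

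where $N\ge2$ in the last two.

**PROPOSITION 2.3.** *Define the following matrices, indexed by $\{0,1\}$:*

$$Z_N=\sum_{m=0}^{N-1}\frac1{h_m^{3/2+s}}\begin{pmatrix}a_m^2&a_ma_{m-1}\\a_ma_{m-1}&a_{m-1}^2\end{pmatrix},\qquad Z=\frac{\Gamma(\frac52-s)}{\Gamma(\frac52)^2}\begin{pmatrix}1&\frac{2s}5\\ \frac{2s}5&\frac{10-4s+4s^2}{25}\end{pmatrix}.$$

*Then*

$$\Lambda_N^D=\frac{Z^{00}}{Z_N^{00}},\qquad\Lambda_N^O=\rho(Z_N^{-1}Z),\qquad\Lambda_N^\lambda=\frac{Z_N^{00}\det Z}{Z^{00}\det Z_N}, \tag{2.4}$$

*and, as $N\to\infty$,*

$$\Lambda_N^D-1\sim\frac{\Gamma(5/2)^2}{\Gamma(7/2-s)\Gamma(s)^2}\,N^{s-5/2}. \tag{2.5}$$

*Proof.* Let $u$ have degree at most one, and write $f=\sum_{m<N}F_mL_m^{3/2+s}$. By (1.3),

$$(u,f)_{3/2}=\sum_{m<N}(a_mb_0+a_{m-1}b_1)F_m.$$

Maximizing (2.2) over each $F_m$ gives $\mu^L_{J_N}(u)=\langle Z_Nb,b\rangle$. Formula (2.1) gives $\mu^L_{\mathbb N}(u)=\langle Zb,b\rangle$. This proves the first two formulas and shows that $Z_N\to Z$.

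Deleting the index $0$ from $A_{J_N}$ amounts to taking the Schur complement of the $(0,0)$ entry in its inverse, which gives the third formula. Finally, (2.5) follows by summing $a_m^2/h_m^{3/2+s}\sim m^{s-7/2}/\Gamma(s)^2$ over $m\ge N$. ∎

### 2.3. A Common Multiplier for All Laguerre Expansions

We now compare the Lorentz matrix with the matrices $A^\alpha$ whose indices are shifted by an integer $\tau$. The comparison rests on the following observation.

**LEMMA 2.4.** *Let $t=\pm s$, $\alpha\ge3/2$, and let $0\le\tau\le r_0$ be integers. Then there exist numbers $\varepsilon_r\ge0$ such that, for every finitely supported sequence $U$,*

$$\sum_{m\ge r_0}h_{m-\tau}^{\alpha+t}U_m^2=\sum_{r\ge r_0}\varepsilon_r\sum_{m\ge r}h_m^{3/2+t}U_m^2.$$

*Proof.* For $m\ge r_0$ we have

$$\frac{h_{m+1-\tau}^{\alpha+t}}{h_{m-\tau}^{\alpha+t}}=1+\frac{\alpha+t}{m+1-\tau}\ge1+\frac{3/2+t}{m+1}=\frac{h_{m+1}^{3/2+t}}{h_m^{3/2+t}}.$$

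Thus $w_m=h_{m-\tau}^{\alpha+t}/h_m^{3/2+t}$ is nondecreasing. Take $\varepsilon_{r_0}=w_{r_0}$ and $\varepsilon_r=w_r-w_{r-1}$ for $r>r_0$. ∎

For a finitely supported sequence $\chi$, we introduce the finite-rank operators

$$\chi^{\alpha,\tau}f=\sum_{j\ge0}\chi_{\tau+j}f_jL_j^\alpha,$$

which are symmetric for the pairing $(\cdot,\cdot)_\alpha$.

**THEOREM 2.5.** *Let $\emptyset\ne I\subset J\subset\mathbb N_p$ be finite, and let $\Lambda=\Lambda_p(I,J)$. There exists $\chi:\mathbb N\to[0,1]$, equal to $1$ on $I$ and to $0$ outside $J$, such that*

$$\|\chi^{\alpha,\tau}f\|_{\alpha+s}^2\le\Lambda\|f\|_{\alpha+s}^2 \tag{2.6}$$

*for all $\alpha\ge3/2$, all $\tau\in\mathbb N$, and all $f\in H^{\alpha+s}$ with $f_j=0$ whenever $\tau+j<p$. If $p=0$, the same inequality holds in $H^{\alpha+t}$ for every $t\in[0,s]$.*

*Proof.* Consider first $\alpha=3/2$ and $\tau=0$. By Lemma 2.2, Proposition 2.1 applies to $A_K$ with $K=\{p,\dots,M\}$ and $M$ large, and its constant is at most $\Lambda$. The resulting multipliers belong to the compact set $[0,1]^J$. Any limit point $\chi$, as $M\to\infty$, satisfies (2.6) for polynomials in $\mathscr V_p^{3/2}$. By density, it does so on all of $\mathscr V_p^{3/2}$.

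Next we pass to the dual spaces. For a finitely supported sequence $u$, set

$$U_m=\sum_{j\ge m}a_{j-m}u_j,\qquad Q_r(u)=\sum_{m\ge r}h_m^{3/2-s}U_m^2.$$

For every $r\ge p$, the operator $\chi^{3/2,0}$ maps $\mathscr V_r^{3/2}$ into itself with norm at most $\sqrt\Lambda$. Its symmetry and (2.1) imply

$$Q_r(\chi u)\le\Lambda Q_r(u),\qquad r\ge p. \tag{2.7}$$

Now let $\alpha$ and $\tau$ be arbitrary, and put $r_0=\max(p,\tau)$, so that $f\in\mathscr V^\alpha_{r_0-\tau}$. Write an arbitrary polynomial as $\tilde u=\sum_{j\ge\tau}u_jL_{j-\tau}^\alpha$. By (2.1), the squared norm of $(\tilde u,\cdot)_\alpha$ on this space is

$$Q(u)=\sum_{m\ge r_0}h_{m-\tau}^{\alpha-s}U_m^2\le\|\tilde u\|_{\alpha-s}^2.$$

Lemma 2.4 expresses $Q$ as a nonnegative combination of the $Q_r$, $r\ge r_0$. Hence $Q(\chi u)\le\Lambda Q(u)$ by (2.7), and

$$(\tilde u,\chi^{\alpha,\tau}f)_\alpha^2=(\chi^{\alpha,\tau}\tilde u,f)_\alpha^2\le Q(\chi u)\|f\|_{\alpha+s}^2\le\Lambda\|\tilde u\|_{\alpha-s}^2\|f\|_{\alpha+s}^2.$$

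Since polynomials are dense in $H^{\alpha-s}$, this proves (2.6).

If $p=0$, there is no constraint on $f$. The operator $\chi^{\alpha,\tau}$ is also a contraction of $H^\alpha$, and the last assertion follows from Proposition 1.3. ∎

## 3. COLLISION BRACKETS

### 3.1. Galerkin Approximations

Consider a Euclidean space with an orthogonal splitting $z=(V,g)$, where $\dim g\ge3$. Let $\Pi_\ell$ be the projector onto the spherical harmonics of degree $\ell$ in $g/|g|$. A *collision form of exponent $t$* is an expression

$$\mathscr E(F)=\sum_{\ell\ge1}\nu_\ell\int|g|^{2t}(\Pi_\ell F)^2\,d\gamma\in[0,\infty],\qquad F\in L^2(\gamma), \tag{3.1}$$

with constants $\nu_\ell\in[0,\infty)$. Terms with $\nu_\ell=0$ are omitted.

Consider now $n$ species with mole fractions $X_k>0$, each having a Euclidean state space. For families $\phi=(\phi_1,\dots,\phi_n)$ of functions in $L^2(\gamma)$, set

$$\langle\!\langle\psi,\phi\rangle\!\rangle=\sum_kX_k\int\psi_k\phi_k\,d\gamma,\qquad(\phi_k\oplus\phi_l)(z,z_*)=\phi_k(z)+\phi_l(z_*).$$

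A *collision bracket* $[\phi,\phi]$ is a finite sum of terms $\mathscr E(\phi_k\oplus\phi_l)$. The pair $(k,l)$, the splitting, the exponent, and the constants $\nu_\ell$ may vary from term to term.

Fix $q\in\{1,2\}$. For each $j\in\mathbb N$, let $\mathscr X^j$ be a linear space of families with components in $\mathscr W_{q+2j}$. We call $j$ the *level*. For $K\subset\mathbb N$, let $\mathscr X_K$ be the closed sum of the $\mathscr X^j$, $j\in K$, and define

$$\mu_K(\psi)=\sup_{\phi\in\mathscr X_K}\big\{2\langle\!\langle\psi,\phi\rangle\!\rangle-[\phi,\phi]\big\}. \tag{3.2}$$

For finite $K$, the stationarity condition is a system (1.1), and $\mu_K(\psi)=\langle y,b\rangle$ whenever that system is consistent. The exact transport coefficient is $\mu_{\mathbb N}(\psi)$.

**THEOREM 3.1.** *Let $\emptyset\ne I\subset J\subset\mathbb N_p$ be finite. Assume either that all exponents of the bracket equal $s$, or that $p=0$ and all exponents lie in $[0,s]$. Then*

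$$\mu_J(\psi)\le\mu_{\mathbb N_p}(\psi)\le\Lambda_p(I,J)\,\mu_J(\psi),\qquad\psi\in\mathscr X_I. \tag{3.3}$$

*Proof.* The first inequality follows from $\mathscr X_J\subset\mathscr X_{\mathbb N_p}$. Take $\chi$ and $\Lambda$ from Theorem 2.5. For $\phi=\sum_{j\ge p}\phi^j$ with $\phi^j\in\mathscr X^j$ and $[\phi,\phi]<\infty$, set $\chi\phi=\sum\chi_j\phi^j\in\mathscr X_J$. We claim that

$$[\chi\phi,\chi\phi]\le\Lambda[\phi,\phi]. \tag{3.4}$$

It suffices to consider one term $\mathscr E(F)$, where $F=\phi_k\oplus\phi_l$. Its components $F^j=\phi_k^j\oplus\phi_l^j$ belong to $\mathscr W_{q+2j}$, also in the variables $(V,g)$. Expand

$$F(V,g)=\sum_{W,\Theta}W(V)\,\Theta(g)\,f_{W,\Theta}(|g|^2/2).$$

Here $W$ runs through an orthonormal basis of Hermite polynomials, and $\Theta$ runs through homogeneous harmonic polynomials forming an orthonormal basis on the unit sphere. Put $\ell=\deg\Theta$ and define $\alpha$ by (1.4). Integration in polar coordinates gives

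$$\mathscr E(F)=\sum_{W,\Theta:\ \ell\ge1}C_\ell\,\|f_{W,\Theta}\|_{\alpha+t}^2, \tag{3.5}$$

with constants $C_\ell\ge0$ independent of $F$. In this sum $\alpha\ge3/2$.

By (1.4), $f_{W,\Theta}$ vanishes unless $\deg W+\ell$ has the parity of $q$. In that case

$$\tau=\tfrac12(\deg W+\ell-q)$$

is a nonnegative integer, because $\ell\ge1$ and $q\le2$. The $j$th Laguerre term of $f_{W,\Theta}$ then comes from $F^{\tau+j}$. It vanishes if $\tau+j<p$, and replacing $\phi$ by $\chi\phi$ replaces $f_{W,\Theta}$ by $\chi^{\alpha,\tau}f_{W,\Theta}$. Applying Theorem 2.5 to each term of (3.5) proves (3.4).

Since $\chi=1$ on $I$ and different levels are orthogonal, we have $\langle\!\langle\psi,\phi\rangle\!\rangle=\langle\!\langle\psi,\chi\phi\rangle\!\rangle$. With $\zeta=\chi\phi/\Lambda\in\mathscr X_J$, we conclude that

$$2\langle\!\langle\psi,\phi\rangle\!\rangle-[\phi,\phi]\le\Lambda\big(2\langle\!\langle\psi,\zeta\rangle\!\rangle-[\zeta,\zeta]\big)\le\Lambda\mu_J(\psi).\qquad\blacksquare$$

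**REMARK 3.2.** Letting $J$ increase to $\mathbb N_p$ shows that the supremum defining $\mu_{\mathbb N_p}(\psi)$ may be restricted to polynomials. The exact coefficients are therefore the same for every form domain containing the polynomials. They are finite as soon as the Galerkin system on $\mathscr X_I$ is consistent.

### 3.2. Projected Iterative Algorithms

The Lorentz matrix also controls the projected iteration of [7] when the splitting is block diagonal with respect to the level. Let $\rho_N\in[0,1)$ be the smallest number such that

$$A_{J_N}\ge(1-\rho_N)\operatorname{diag}(A_{J_N}).$$

For $s=1/2$ we have $A_{00}=2$, $A_{01}=-1$, and $A_{11}=13/2$, so that $\rho_2=1/\sqrt{13}$.

**THEOREM 3.3.** *Assume that all exponents equal $s$. Let $\psi\in\mathscr X_I$, where $\emptyset\neq I\subset J_N$, and assume that its Galerkin system (1.1) on $\mathscr X_{J_N}$ is consistent. Let $G_d$ be the block diagonal part of $G$ with respect to the level, let $(z_r)$ be a basis of $\mathscr C^\perp$, and let $P$ be the projector onto $\mathscr C$ along $\ker G$. Then $M=G_d+\sum_rz_rz_r^t$ is positive definite, and $T=M^{-1}(M-G)$ satisfies $\rho(PT)\le\rho_N$. Moreover, the iterates*

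$$y_0=0,\qquad y_{i+1}=PTy_i+PM^{-1}b$$

*enclose the exact coefficient:*

$$\frac{\langle y_i,b\rangle}{1+\rho_N^i}\le\mu_{\mathbb N}(\psi)\le\Lambda_0(I,J_N)\frac{\langle y_i,b\rangle}{1-\rho_N^i},\qquad i\ge1. \tag{3.6}$$

*Proof.* For $x\in\mathbb R^{J_N}$, set

$$R_r(x)=\sum_{m\ge r}h_m^{3/2+s}\Big(\sum_{j\ge m}\frac{(-s)_{j-m}}{(j-m)!}x_j\Big)^2.$$

By (1.3), $R_0(x)=\langle Ax,x\rangle$. By triangularity, $R_r(x)$ is the minimum of $R_0$ over the coordinates of index less than $r$, the others being fixed. Hence

$$R_r(x)\ge(1-\rho_N)\sum_{j\ge r}A_{jj}x_j^2\ge(1-\rho_N)\sum_jR_r(e_j)x_j^2,$$

where $e_j$ are the coordinate vectors.

For $\tau<N$, let $B=(A^\alpha_{i-\tau,j-\tau})_{\tau\le i,j<N}$. By (1.3) and Lemma 2.4, its quadratic form is a nonnegative combination of the $R_r$, $r\ge\tau$. Thus $\operatorname{diag}(B)-B\le\rho_N\operatorname{diag}(B)$. The left side has nonnegative entries by Lemma 2.2, so replacing a vector by its componentwise absolute value also gives $B-\operatorname{diag}(B)\le\rho_N\operatorname{diag}(B)$. Summing by means of (3.5), we obtain

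$$(1-\rho_N)G_d\le G\le(1+\rho_N)G_d. \tag{3.7}$$

In particular $\ker G_d=\ker G$. It follows that $M$ is positive definite and that $\mathscr C$ is the $M$-orthogonal complement of $\ker G$. The matrix $T$ is $M$-self-adjoint and is the identity on $\ker G$, so it preserves $\mathscr C$. The forms of $M$ and $G_d$ agree on $\mathscr C$, and (3.7) shows that the eigenvalues of $T|_{\mathscr C}$ lie in $[-\rho_N,\rho_N]$.

Finally, $y-y_i=T^iy$, and $T|_{\mathscr C}$ is also $G$-self-adjoint. Therefore

$$|\mu_{J_N}(\psi)-\langle y_i,b\rangle|=|\langle GT^iy,y\rangle|\le\rho_N^i\,\mu_{J_N}(\psi),$$

and (3.6) follows from Theorem 3.1. ∎

## 4. APPLICATION TO MULTICOMPONENT TRANSPORT

### 4.1. Exact and Approximate Transport Coefficients

We consider $n\ge2$ monatomic species with masses $m_k>0$ and mole fractions $X_k>0$. We use units in which Boltzmann's constant, the temperature, and the total number density equal $1$. The peculiar velocity of a particle of species $k$ is written $v/\sqrt{m_k}$, so that $v\in\mathbb R^3$ has law $\gamma$. For a pair with reduced mass $m_{kl}=m_km_l/(m_k+m_l)$, the change of variables

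$$V=\frac{\sqrt{m_k}\,v+\sqrt{m_l}\,v_*}{\sqrt{m_k+m_l}},\qquad g=\sqrt{m_{kl}}\left(\frac v{\sqrt{m_k}}-\frac{v_*}{\sqrt{m_l}}\right)$$

is orthogonal. With $F_{kl}=\phi_k\oplus\phi_l$, the bracket of the linearized Boltzmann operator is [5, 6]

$$[\phi,\phi]=\frac14\sum_{k,l}X_kX_l\int\!\!\int_{S^2}\big(F_{kl}(V,|g|\sigma)-F_{kl}(V,g)\big)^2B_{kl}(|g|,\cos\vartheta)\,d\sigma\,d\gamma,$$

where $\cos\vartheta=\sigma\cdot g/|g|$ and $B_{kl}=B_{lk}\ge0$. The Funk–Hecke formula gives

$$[\phi,\phi]=\frac12\sum_{k,l}X_kX_l\sum_{\ell\ge1}\int\nu_{kl,\ell}(|g|)(\Pi_\ell F_{kl})^2d\gamma,\qquad\nu_{kl,\ell}=\int_{S^2}\big(1-P_\ell(\cos\vartheta)\big)B_{kl}\,d\sigma, \tag{4.1}$$

where $P_\ell$ is the Legendre polynomial. For kernels that are not integrable, (4.1) follows by truncation and monotone convergence.

By *hard potentials* we mean kernels of the form

$$B_{kl}=|g|^{2t_{kl}}\beta_{kl}(\cos\vartheta),\qquad0\le t_{kl}\le\tfrac12,\qquad0<\int_{S^2}(1-\cos\vartheta)\beta_{kl}\,d\sigma<\infty. \tag{4.2}$$

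This class contains rigid spheres, for which $t_{kl}=1/2$, and the repulsive potentials $r^{-a}$ with $a\ge4$, for which $t_{kl}=1/2-2/a$. Since $0\le1-P_\ell(x)\le\frac12\ell(\ell+1)(1-x)$ on $[-1,1]$, (4.1) is then a collision bracket with exponents $t_{kl}$. Its nullspace consists of the usual collision invariants.

For diffusion and heat conduction, we take $q=1$ and let $\mathscr X^j$ consist of the families whose components are multiples of $v_1L_j^{3/2}(|v|^2/2)$. By isotropy, $\mathscr X_{\mathbb N}$ is the space in which the Chapman–Enskog equations are posed. Its collision invariants are the multiples of the momentum $(\sqrt{m_k}\,v_1)_k$.

Let $U=(1,\dots,1)$. Diffusion driving forces $d\in U^\perp$ and a logarithmic temperature gradient $\xi$ produce the right member

$$\psi_k^{d,\xi}=\frac{v_1}{\sqrt{m_k}}\left(\frac{d_k}{X_k}-\xi L_1^{3/2}(|v|^2/2)\right),$$

which is orthogonal to the momentum. The diffusion matrix $D$, the thermal diffusion coefficients $\theta$, the partial thermal conductivity $\lambda'$, and the thermal conductivity $\lambda$ are given by

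$$\mathscr O(d,\xi)=\mu_{\mathbb N}(\psi^{d,\xi})=\langle Dd,d\rangle+2\xi\langle\theta,d\rangle+\lambda'\xi^2,\qquad\lambda=\min_{d\in U^\perp}\mathscr O(d,1). \tag{4.3}$$

Here $\mathscr O$ is the quadratic form of the Onsager matrix. The matrix $D$ is symmetric, with $DY=0$ and $\langle\theta,Y\rangle=0$, where $Y$ is the vector of mass fractions. Since $\mathbb R^n=U^\perp\oplus\mathbb RY$, inequalities between diffusion matrices need only be checked on $U^\perp$.

Replacing $\mathbb N$ by $J_N$ defines the usual approximations $\mathscr O_{[N]}$, $D_{[N]}$, and $\lambda_{[N]}$. The subscript counts polynomials, whereas in [7] it counts iterations. The Stefan–Maxwell diffusion matrix of [7, Section 4.2] is our $D_{[1]}$.

### 4.2. Application to Diffusion and Heat Conduction

**THEOREM 4.1.** *Consider a monatomic mixture with kernels (4.2), where $t_{kl}\le s$ for all $k,l$. For any number of species, masses, mole fractions, and angular factors, we have*

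$$D_{[N]}\le D\le\Lambda_N^D\,D_{[N]},\qquad N\ge1, \tag{4.4}$$

$$\mathscr O_{[N]}\le\mathscr O\le\Lambda_N^O\,\mathscr O_{[N]},\qquad N\ge2, \tag{4.5}$$

$$\langle\theta,d\rangle^2\le\frac{2s^2}{5-2s}\,\lambda\,\langle Dd,d\rangle,\qquad d\in\mathbb R^n. \tag{4.6}$$

*If $t_{kl}=s$ for all $k,l$, then also*

$$\lambda_{[N]}\le\lambda\le\Lambda_N^\lambda\,\lambda_{[N]},\qquad N\ge2. \tag{4.7}$$

*For every $s$ and $N$, the constants in these four upper bounds are best possible, even among binary mixtures with isotropic kernels of exponent $s$. For $s=1/2$, rigid spheres of equal diameters suffice.*

For $s=1/2$, (4.4) is (1.2), the constant in (4.6) is $1/8$, and (2.5) becomes $\Lambda_N^D-1\sim9/(32N^2)$. When the exponents differ, (4.5) still gives $\lambda\le\Lambda_N^O\lambda_{[N]}$.

To prove optimality, we need the Lorentz gas as a limit of mixtures. We establish this limit first and then prove Theorem 4.1.

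**LEMMA 4.2.** *For $0<\delta<1$, consider the binary mixture*

$$m_1=1,\quad m_2=\delta^{-2},\quad X_1=\delta^{1/2},\quad X_2=1-X_1,\quad B_{kl}=\frac{(|g|^2/2)^s}{4\pi\sqrt{m_{kl}}}.$$

*Let $u=u_0+u_1L_1^{3/2}$, $d=(X_1u_0,-X_1u_0)$, and $\xi=-u_1$. Let $K$ be one of $J_N$, $J_N'$, $\mathbb N$, $\mathbb N_1$, and assume that $u_0=0$ if $0\notin K$. Then*

$$\lim_{\delta\to0}\frac{\mu_K(\psi^{d,\xi})}{X_1}=\frac{\mu_K^L(u)}{\Gamma(5/2)}.$$

*Proof.* Assume first that $K$ is finite. In (3.2) we may suppose that $\phi_2$ has no component of level $0$, after subtracting a multiple of the momentum if $0\in K$. Write $\phi_2=\delta^{-1/4}\zeta$, and let

$$\mathscr E_{kl}(F)=\int(|g|^2/2)^s(F-\Pi_0F)^2d\gamma$$

in the variables of the pair $(k,l)$. Then

$$\frac{[\phi,\phi]}{X_1}=\frac{X_1}{\sqrt2}\mathscr E_{11}(\phi_1\oplus\phi_1)+X_2\sqrt{1+\delta^2}\,\mathscr E_{12}(\phi_1\oplus\delta^{-1/4}\zeta)+\frac{X_2^2}{\sqrt2}\mathscr E_{22}(\zeta\oplus\zeta).$$

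The forms $\mathscr E_{11}$ and $\mathscr E_{22}$ do not depend on $\delta$. In the middle term,

$$v=\frac{g+\delta V}{\sqrt{1+\delta^2}},\qquad v_*=\frac{V-\delta g}{\sqrt{1+\delta^2}}.$$

We may subtract $\delta^{-1/4}\zeta(V)$ from the argument of $\mathscr E_{12}$ without changing its value. What remains is $\phi_1(g)$ plus a polynomial of bounded degree with coefficients $O(\delta^{3/4})$. On the fixed finite-dimensional space of pairs $(\phi_1,\zeta)$, the form $[\phi,\phi]/X_1$ thus converges to

$$\int(|g|^2/2)^s\phi_1(g)^2d\gamma+\frac1{\sqrt2}\mathscr E_{22}(\zeta\oplus\zeta).$$

This limit is positive definite, since $\zeta$ has no momentum component. In addition,

$$\frac{\langle\!\langle\psi^{d,\xi},\phi\rangle\!\rangle}{X_1}=\int v_1u(|v|^2/2)\phi_1\,d\gamma+O(\delta^{1/4}).$$

The maxima therefore converge, and the limiting maximum has $\zeta=0$. Writing $\phi_1=v_1f(|v|^2/2)$ and using $\int v_1^2F(|v|^2/2)\,d\gamma=(F,1)_{3/2}/\Gamma(5/2)$, we recover (2.2).

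For $K=\mathbb N$ or $\mathbb N_1$, Theorem 3.1 bounds $\mu_K$ between $\mu_{K\cap J_N}$ and a multiple of it. The factor is independent of $\delta$ and tends to $1$ as $N\to\infty$. We conclude by letting $\delta\to0$ and then $N\to\infty$. ∎

*Proof of Theorem 4.1.* The inequalities (4.4) and (4.5) follow from Theorem 3.1 with $p=0$, since $\psi^{d,0}\in\mathscr X_{\{0\}}$ and $\psi^{d,\xi}\in\mathscr X_{\{0,1\}}$.

We next verify the variational formulas

$$\lambda_{[N]}=\mu_{J_N'}(\psi^{0,1}),\qquad\lambda=\mu_{\mathbb N_1}(\psi^{0,1}). \tag{4.8}$$

In both, the left side is at least the right side, because $\psi^{d,0}$ is orthogonal to $\mathscr X_{\mathbb N_1}$. Let $\phi\in\mathscr X_{J_N'}$ be the maximizer for $\psi^{0,1}$. The functional $[\phi,\cdot]$ on $\mathscr X^0$ vanishes on the momentum, so it is represented by $\psi^{d,0}$ for some $d\in U^\perp$. For this $d$, $\phi$ is also a maximizer for $\psi^{d,1}$ on $\mathscr X_{J_N}$. This proves the first formula. Using (4.5), we then have

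$$\lambda_{[N]}\le\mu_{\mathbb N_1}(\psi^{0,1})\le\lambda\le\Lambda_N^O\lambda_{[N]},$$

and the second formula follows as $N\to\infty$. Now (4.7) is Theorem 3.1 with $p=1$, $I=\{1\}$, and $J=J_N'$.

The same sets with $p=0$ give

$$\lambda'=\mu_{\mathbb N}(\psi^{0,1})\le\Lambda_0(\{1\},J_N')\,\lambda_{[N]}\le\Lambda_0(\{1\},J_N')\,\lambda.$$

By (2.1), this constant converges to

$$\frac{\mu^L_{\mathbb N}(L_1^{3/2})}{\mu^L_{\mathbb N_1}(L_1^{3/2})}=\frac{s^2h_0^{3/2-s}+h_1^{3/2-s}}{h_1^{3/2-s}}=1+\frac{2s^2}{5-2s}. \tag{4.9}$$

By (4.3), $\lambda'-\lambda$ is the maximum of $\langle\theta,d\rangle^2/\langle Dd,d\rangle$ over $U^\perp\setminus\{0\}$. This proves (4.6).

Finally, apply Lemma 4.2 with a maximizer $u$ in (2.3). The ratios of the exact to the approximate quantities in (4.4), (4.5), and (4.7) converge to $\Lambda_N^D$, $\Lambda_N^O$, and $\Lambda_N^\lambda$, respectively. With $u=L_1^{3/2}$, the ratio $\lambda'/\lambda$ converges to (4.9). All four constants are therefore optimal. ∎

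### 4.3. Application to the Viscosities

For the shear viscosity, we take $q=2$ and let $\mathscr X^j$ consist of the families whose components are multiples of $v_1v_2L_j^{5/2}(|v|^2/2)$. Then $\eta=\mu_{\mathbb N}(\psi)$ and $\eta_{[N]}=\mu_{J_N}(\psi)$, where $\psi_k=v_1v_2$.

The volume viscosity $\kappa$ requires polyatomic species, for which we use the following form of the Borgnakke–Larsen model [2]. Species $k$ has an integer number $e_k\ge0$ of internal degrees of freedom. Its internal energy is $|w|^2/2$, where $w\in\mathbb R^{e_k}$ has law $\gamma$. Elastic collisions have kernels (4.2) and leave $w,w_*$ unchanged. Inelastic collisions preserve $V$ and redistribute $\tilde g=(g,w,w_*)$ uniformly on its sphere. Their rate is a positive constant, depending on the pair, times $|\tilde g|^{2t'_{kl}}$.

In this case $q=2$, and the $k$th components of $\mathscr X^j$ are spanned by

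$$L_i^{1/2}(|v|^2/2)\,L_{i'}^{e_k/2-1}(|w|^2/2),\qquad i+i'=j+1,$$

with only $i'=0$ when $e_k=0$. The right member $\psi$ is a combination of the centered translational and internal energies, orthogonal to the collision invariants [6]. Constants are collision invariants and may be omitted, so that $\kappa=\mu_{\mathbb N}(\psi)$ and $\kappa_{[N]}=\mu_{J_N}(\psi)$. For $N=1$ this is the system of [7, Section 4.3].

**THEOREM 4.3.** *For monatomic mixtures with kernels (4.2) and $t_{kl}\le s$, we have*

$$\eta_{[N]}\le\eta\le\Lambda_N^D\,\eta_{[N]},\qquad N\ge1.$$

*For the above Borgnakke–Larsen mixtures with $t_{kl},t'_{kl}\in[0,s]$, we have*

$$\kappa_{[N]}\le\kappa\le\Lambda_N^D\,\kappa_{[N]},\qquad N\ge1.$$

*Proof.* In the polyatomic model, the elastic terms have the form (3.1) once $w,w_*$ are adjoined to $V$. The inelastic terms have this form with $\tilde g$ in place of $g$ and with $\nu_\ell$ independent of $\ell$. In both statements $\psi\in\mathscr X^0$, and Theorem 3.1 applies with $p=0$, $I=\{0\}$, and $J=J_N$. ∎

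### 4.4. General Cross Sections

The results at arbitrary order use the sign pattern of Lemma 2.2, and we do not extend them beyond hard potentials. At first order, a direct argument applies to general elastic kernels.

For $k\ne l$, define

$$\mathscr D_{kl}=\Big(m_{kl}\int g_1^2\,\nu_{kl,1}\,d\gamma\Big)^{-1},\qquad\mathscr D_{kl}^L=\frac1{m_{kl}}\int\frac{g_1^2}{\nu_{kl,1}}\,d\gamma. \tag{4.10}$$

The first is the usual binary diffusion coefficient, and the second is its Lorentz counterpart. The Stefan–Maxwell matrix $\Delta$ is given by

$$\langle\Delta u,u\rangle=\sum_{k<l}\frac{X_kX_l}{\mathscr D_{kl}}(u_k-u_l)^2.$$

Let $\Delta^L$ be formed in the same way from the $\mathscr D_{kl}^L$. Let $D^L$ be its generalized inverse with range $Y^\perp$ and nullspace $\mathbb RY$.

**THEOREM 4.4.** *For any monatomic mixture such that the integrals in (4.10) are finite,*

$$D_{[1]}\le D\le D^L\le\Big(\max_{k\ne l}\frac{\mathscr D_{kl}^L}{\mathscr D_{kl}}\Big)D_{[1]}. \tag{4.11}$$

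*Proof.* We use the spaces of Section 4.1. For $\phi\in\mathscr X_{\mathbb N}$, set $u_k=m_k^{-1/2}\int v_1\phi_k\,d\gamma$. Then $\langle\!\langle\psi^{d,0},\phi\rangle\!\rangle=\langle d,u\rangle$ and

$$\int g_1\,\Pi_1F_{kl}\,d\gamma=\int g_1F_{kl}\,d\gamma=\sqrt{m_{kl}}\,(u_k-u_l).$$

The Cauchy–Schwarz inequality gives

$$\int\nu_{kl,1}(\Pi_1F_{kl})^2d\gamma\ge\frac{(u_k-u_l)^2}{\mathscr D_{kl}^L}.$$

Keeping only the terms with $\ell=1$ and $k\ne l$ in (4.1), we obtain $[\phi,\phi]\ge\langle\Delta^Lu,u\rangle$. Hence, for $d\in U^\perp$,

$$\langle Dd,d\rangle\le\sup_u\{2\langle d,u\rangle-\langle\Delta^Lu,u\rangle\}=\langle D^Ld,d\rangle.$$

On $\mathscr X^0$ we have $[\phi,\phi]=\langle\Delta u,u\rangle$, so $D_{[1]}$ is the corresponding generalized inverse of $\Delta$, and $D_{[1]}\le D$. The last inequality follows by comparing $\Delta$ and $\Delta^L$ term by term. ∎

**REMARK 4.5.** The matrix $\Delta^L$ has the same structure as $\Delta$. The algorithms of [7] therefore compute the upper bound $D^L$ without modification, using one additional integral per pair of species.

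### 4.5. Numerical Values

Table 1 gives the constants (2.4) for $s=1/2$, rounded to four decimals. The first two columns of constants apply to all monatomic hard-potential mixtures, and the third applies to all rigid-sphere mixtures. The first entries have the closed forms

$$\Lambda_1^D=\frac{32}{9\pi},\qquad\Lambda_2^O=\frac{4(197+\sqrt{409})}{225\pi},\qquad\Lambda_2^\lambda=\frac{832}{225\pi}.$$

**TABLE 1.** Suprema over mixtures of the ratio of exact to approximate coefficients.

| $N$ | Diffusion, $\Lambda_N^D$ | Onsager matrix, $\Lambda_N^O$ | Conductivity, $\Lambda_N^\lambda$ |
|---|---|---|---|
| 1 | 1.1318 | – | – |
| 2 | 1.0447 | 1.2292 | 1.1770 |
| 3 | 1.0226 | 1.0904 | 1.0664 |
| 4 | 1.0136 | 1.0497 | 1.0356 |
| 5 | 1.0091 | 1.0317 | 1.0224 |

Thus two Sonine polynomials give the diffusion matrix of every monatomic hard-potential mixture to within 4.5%, in the sense of quadratic forms. Five polynomials are necessary and sufficient to guarantee 1%.

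## REFERENCES

1. A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.
2. C. Borgnakke and P. S. Larsen, Statistical collision model for Monte Carlo simulation of polyatomic gas mixture, *J. Comput. Phys.* 18:405–420 (1975).
3. M. Briant and E. S. Daus, The Boltzmann equation for a multi-species mixture close to global equilibrium, *Arch. Ration. Mech. Anal.* 222:1367–1443 (2016).
4. D. Burnett, The distribution of velocities in a slightly non-uniform gas, *Proc. London Math. Soc.* (2) 39:385–430 (1935).
5. S. Chapman and T. G. Cowling, *The Mathematical Theory of Non-uniform Gases*, 3rd ed., Cambridge U.P., Cambridge, 1970.
6. A. Ern and V. Giovangigli, *Multicomponent Transport Algorithms*, Lecture Notes in Phys. Monogr. 24, Springer-Verlag, Heidelberg, 1994.
7. A. Ern and V. Giovangigli, Projected iterative algorithms with application to multicomponent transport, *Linear Algebra Appl.* 250:289–315 (1997).
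8. N. Guillen and L. Silvestre, The Landau equation does not blow up, arXiv:2311.09420.
9. H. H. Jensen, H. Smith, and J. W. Wilkins, Upper and lower bounds on transport coefficients arising from a linearized Boltzmann equation, *Phys. Rev.* 185:323 (1969).
10. I. Karlin, Bargmann–Fock representation and global estimates for the linearized hard-sphere Boltzmann operator, arXiv:2609.09548.
11. T. R. Marrero and E. A. Mason, Gaseous diffusion coefficients, *J. Phys. Chem. Ref. Data* 1:3–118 (1972).
12. E. M. Stein and G. Weiss, Interpolation of operators with change of measures, *Trans. Amer. Math. Soc.* 87:159–172 (1958).
13. G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., Providence, 1975.
14. E. L. Tipton, R. V. Tompson, and S. K. Loyalka, Chapman–Enskog solutions to arbitrary order in Sonine polynomials III: Diffusion, thermal diffusion, and thermal conductivity in a binary, rigid-sphere, gas mixture, *Eur. J. Mech. B Fluids* 28:353–386 (2009).
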